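# Overlap-and-Stitch Dynamic Programming and the Approximability of User Association for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the round length of hierarchical federated learning can be minimized when the number of edge servers is unrestricted and each server shares its bandwidth equally. Under distance-based path loss in the plane, we show that the best polynomial-time approximation ratio is polylogarithmic, unless P = NP. Let $\gamma\ge 2$ be the path-loss exponent, and let $W$ bound the network size, the coordinates and the power range. We design a deterministic algorithm with running time polynomial in $W$ and ratio $(\log W)^{O(\gamma)}$. It allows unequal powers, bandwidths, computation times and edge-to-cloud delays. Conversely, a ratio of $o((\log W/\log\log W)^{\gamma})$ is NP-hard to achieve, even with identical edge servers. Without path loss, the ratio $M^{1-\varepsilon}$ is NP-hard to achieve for $M$ users.

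## I. Introduction

Federated learning [2] trains a model on data that remain on user devices. In hierarchical federated learning (HFL) [3], users upload local models to edge servers, which aggregate them and report to a cloud server. A round ends only when the last model has arrived. Its length, called the HFL latency, therefore depends on which users compete for the bandwidth of each edge server.

Luo *et al.* [4] improved a user association by transfers and exchanges, and Liu *et al.* [5] associated users by signal-to-noise ratio. Gau, Wang and Liu [1] formulated latency minimization under equal bandwidth allocation as a combinatorial problem. Their twin sorting dynamic programming algorithm solves it exactly for two edge servers. For more servers, they gave a heuristic with no worst-case guarantee. We ask what guarantee is possible for any number of servers.

The difficulty is that a server's upload delay is its number of users times the upload time of its worst user. One weak user can thus make a server useless to many strong users. Since the objective is a maximum, no small part of the network can be sacrificed either.

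Our results are as follows.

- We design the overlap-and-stitch dynamic programming (OSDP) algorithm. Under path loss, it has ratio $O(\log^{31\gamma+2}W)$ and running time polynomial in $W$ (Theorem 4). We know of no earlier polynomial-time guarantee for this problem, with unrestricted $N$, beyond the trivial factor $M$.
- We prove that some ratio $\Omega((\log W/\log\log W)^\gamma)$ is NP-hard to achieve in the same model (Theorem 5). In particular, every constant ratio is NP-hard, even in the plane.
- We show that for arbitrary channel gains the factor $M$ is essentially optimal (Theorem 6).

Section II reviews related work, and Section III defines the problem. Section IV presents the algorithm, Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

Deciding whether a given latency is attainable is a case of group activity selection with decreasing preferences. Darmann *et al.* [6] proved that problem NP-complete, and their Theorem 4.2 yields a gap of $3/2$ for arbitrary channel gains. They also gave an algorithm with running time $(M+1)^N\mathrm{poly}(M)$ for $N$ activities. Rosner and Tamir [7] maximized the number of served users under the same constraints. Akl *et al.* [8] studied covering problems in which the capacity of a base station decreases with its radius. Wildman *et al.* [9] considered total delay under equal sharing. Sun *et al.* [10] proved NP-hardness of max-min association with power control and interference.

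If the bandwidth fractions are optimized freely, testing a latency becomes scheduling on unrelated machines. The rounding of Lenstra *et al.* [11] then gives a ratio of $2+\varepsilon$. Theorem 5 shows that equal sharing behaves differently.

We borrow shifted grids from Hochbaum and Maass [12] and Arora [13], and rounded dynamic programming from Ibarra and Kim [14]. We also use ball growing [15] and partitions with random radii [16]. Our contribution to the method is to solve overlapping regions inconsistently and to choose the boundaries between them afterwards.

## III. System Models and Problem Formulation

There are $M$ users and $N$ edge servers. Write $[n]=\{1,\dots,n\}$. User $m$ computes for time $\alpha_m\ge0$. With the whole band of server $n$, it would upload in time $\beta_{m,n}>0$. Server $n$ has edge-to-cloud delay $d_n\ge0$.

An association is a partition $A=(A_1,\dots,A_N)$ of $[M]$, with empty parts allowed. We call $|A_n|$ the load of server $n$. Following [1], the HFL latency is

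$$h(A)=\max_{n\in[N],\ m\in A_n}\big(\alpha_m+|A_n|\beta_{m,n}+d_n\big).$$

Let $h^*$ be its minimum.

Fix a rational $\gamma\ge2$. In a *path-loss instance of size $W$*, we have $M,N\le W$, users and servers have positions $\mathbf u_m,\mathbf s_n\in[W]^2$, and users have powers $p_m\in[1,W]$. Moreover,

$$D_{m,n}=\max\{1,\|\mathbf u_m-\mathbf s_n\|_2\},\qquad \beta_{m,n}=f_n\big(D_{m,n}^\gamma/p_m\big).$$

Each $f_n$ is positive and nondecreasing, and satisfies

$$f_n(cx)\le c f_n(x)\quad\text{for all }c\ge1.\tag{1}$$

We call $D_{m,n}^\gamma/p_m$ the *loss* of the link. Arithmetic operations and evaluations of $f_n$ count as single steps.

The Shannon formula in [1], with channel gain $D_{m,n}^{-\gamma}$, model size $L$, bandwidth $B_n$ and noise density $N_0$, corresponds to

$$f_n(x)=\frac{L}{B_n\log_2\big(1+1/(B_nN_0x)\big)}.\tag{2}$$

It satisfies (1) by concavity of the logarithm. The squared-distance model simulated in [1] corresponds to a linear $f_n$ and $\gamma=2$.

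Implied constants may depend on $\gamma$. Since $W$ can be enlarged, we assume that it exceeds a suitable constant.

## IV. The Overlap-and-Stitch Dynamic Programming Algorithm

A boundary that does little harm to an optimal association may have to bend at every scale, so we do not try to enumerate such boundaries. The OSDP algorithm covers the plane by overlapping squares and solves a relaxed problem in which users and servers in an overlap are duplicated. Once that solution is known, it stitches the pieces together along boundaries chosen for that solution.

Fix a target latency $\tau$, and delete all servers with $d_n>\tau$. Let $\ell$ be the least even integer with $\ell\ge\log_2W$.

The *class* of user $m$ is $\lfloor\log_\ell p_m\rfloor$. A *mode* is an integer $q$ with $1/W\le\ell^q\le\ell(2W)^\gamma$. In mode $q$, server $n$ offers

$$c_n(q)=\min\big\{M,\ \lfloor\tau/f_n(\ell^{q-1})\rfloor\big\}\tag{3}$$

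*slots*. Put $S_{-1}=S_0=1$ and $w_0=0$. For $j\ge1$, put

$$R_j=\ell^{12}S_{j-1},\qquad w_j=\ell^2R_j,\qquad S_j=\ell^3w_j=\ell^{17j}.$$

Let $J$ be the least integer with $S_{J-1}\ge2W$. Let $K$ be the largest of $J$, the number of classes and the number of modes. Then

$$K=O(\ell/\log\ell)=o(\ell).\tag{4}$$

A square of side $a$ is a translate of $[a]^2$ in $\mathbb Z^2$. For a square $X$, let $X^{+v}$ and $X^{-v}$ be the squares obtained by moving every side outwards and inwards by $v$. A *$j$-tile* is a square of side $S_j$, and a *$j$-block* is a square of side $R_j$. For $j\ge 1$, we *split* them as follows.

- For a $j$-tile $X$, choose a translate of the grid of $j$-blocks. The children of $X$ are the cells that meet $X^{+w_j}$. A child is *inner* if it lies in $X^{-w_j}$.
- For a $j$-block $B$, choose a translate of the grid of $(j-1)$-tiles. The children of $B$ are the cells that meet $B$. A child is *inner* if it lies in $B$.

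Fix a root $J$-tile $X_0$ with $[W]^2\subseteq X_0^{-2w_J}$. Repeated splitting gives a tree whose leaves are single points. Different nodes may overlap, or even have the same square.

Define $\overline X=X^{+v}$ and $\underline X=X^{-v}$, where $v=2w_j$ for a $j$-tile and $v=2S_{j-1}$ for a $j$-block. In both cases, $v$ is at most $2\ell^{-3}$ times the side. Every split of $X$ has two properties.

- **(F1)** Each child $Y$ satisfies $\overline Y\subseteq\overline X$. This holds because $R_j+2S_{j-1}\le w_j$ and $2w_{j-1}\le S_{j-1}$.
- **(F2)** Each grid cell that meets $\underline X$ is an inner child.

Siblings are disjoint. Hence (F1) bounds the number of leaves by $(1+4\ell^{-3})^{4J}S_J^2\le W^3$.

Each leaf holds its own *copy* of every user and server at its point. Each server copy is given a mode and offers the corresponding slots. There are at most $W^4$ user copies and $W^5$ slots. A slot *reaches* a node $X$ if its leaf is obtained from $X$ by descending through inner children only.

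A user copy of class $i$ may be *matched at* a $j$-block $B$ to a slot of mode $q$ if the copy lies below $B$, the slot reaches $B$, and

$$S_{j-2}^{\gamma}\le\ell^{\,i+q+1}.\tag{5}$$

A *$c$-plan* consists of a tree, modes for the server copies, and a matching of all user copies in which each slot receives at most $c$ copies. Different copies of the same server may have different modes.

**Algorithm 1. OSDP**

1. For each $\tau\in\{\alpha_m+k\beta_{m,n}+d_n: m,k\in[M],\ n\in[N]\}$:
   - Delete the servers with $d_n>\tau$.
   - Search for a 256-plan by Theorem 2.
   - If one is found, stitch it into an association by Theorem 3.
2. Return the best association found.

We use the following counting fact twice.

**Lemma 1:** Let $g$ be a nondecreasing function from an interval of integers to $\{0,\dots,G\}$, where $G\ge1$. For each integer $k\ge 1$, at most $k(1+\log_2G)$ values of $t$ satisfy $g(t+k)>2g(t)$.

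*Proof:* Consider one residue class modulo $k$. After the first such step, the value is at least 1. Each further such step at least doubles it. ∎

**Theorem 1:** If $h^*\le\tau$, then a 64-plan exists.

*Proof:*

**1.** Fix an optimal association. It uses no deleted server. Give each nonempty server $n$ the least mode $q_n$ for which all its links have loss at most $\ell^{q_n}$. Empty servers receive any mode. The worst link of a nonempty server has loss at least $\ell^{q_n-1}$, so $|A_n|\le c_n(q_n)$. We can therefore reserve a separate slot for each user at its server. All copies of a server inherit its mode and reservations.

The *level* of a user is the least $j\ge1$ for which its link has $D_{m,n}\le S_{j-1}$. Call a user of class $i$ and level $j$ an $(i,j)$-user. Its reserved slot satisfies (5), since

$$S_{j-2}^\gamma\le D_{m,n}^\gamma\le p_m\ell^{q_n}\le\ell^{\,i+q_n+1}.$$

Let $U_{ij}(C)$ count the $(i,j)$-users located in a set $C$. Let $E_{ij}(C)$ count those whose servers are located in $C$.

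**2.** We claim that every non-leaf square $X$ has a split such that, for all $i$ and $j$,

$$\sum_{Y\text{ child}}U_{ij}(\overline Y)\le(1+1/\ell)\,U_{ij}(\overline X),\tag{6}$$

$$\sum_{Y\text{ inner child}}E_{ij}(\underline Y)\ge(1-1/\ell)\,E_{ij}(\underline X).\tag{7}$$

If $X$ is a $j$-tile, we also require, for this $j$, every class $i$ and every child $B$,

$$U_{ij}(\overline B)\le16\,E_{ij}(\underline B).\tag{8}$$

We show that a uniformly random translate of the grid works with positive probability.

**3.** Fix a point. The number of cells $Y$ for which $\overline Y$ contains it is at least 1, and has mean at most $(1+4\ell^{-3})^2\le1+9\ell^{-3}$. The point lies outside $\underline Y$ for its own cell $Y$ with probability at most $8\ell^{-3}$.

By (F1), (F2) and Markov's inequality, each instance of (6) or (7) fails with probability at most $9\ell^{-2}$. There are at most $2K^2$ instances. By (4), their total failure probability is $o(1)$.

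**4.** For (8), write $S=S_{j-1}$ and $R=R_j$. A cell has the form $B=B_0+(t_1,t_2)$, where $B_0$ belongs to a fixed grid and $t_1,t_2$ are uniform in $\{0,\dots,R-1\}$. Only $O(\ell^{10})$ choices of $B_0$ can give a child.

Fix $B_0$ and $i$. Shrink $\overline B=B^{+2S}$ to $B^{-3S}$ by moving its four sides inwards by $5S$, one at a time. Call a move *bad* if it removes more than half of the remaining $(i,j)$-users.

Consider the move of the right side; the other moves are symmetric. Fix $t_2$, and restrict $t_1$ to one half of its range. After the move, the rectangle has width at least $R-6S>R/2$. Hence some fixed column meets it for all these $t_1$.

Let $g(t_1)$ count the $(i,j)$-users in the rows of the rectangle, from that column to the new right side. This function is nondecreasing. If the move is bad, then $g(t_1+5S)>2g(t_1)$. By Lemma 1, each half of the range has at most $10S\ell$ bad values.

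Thus a move is bad with probability at most $20S\ell/R=20\ell^{-11}$. The union over moves, cells and classes has probability $O(K/\ell)=o(1)$.

If no move is bad, then $U_{ij}(\overline B)\le16\,U_{ij}(B^{-3S})$. An $(i,j)$-user in $B^{-3S}$ has its server in $B^{-2S}=\underline B$. This gives (8) and proves the claim.

**5.** Build the tree from these splits. Fix a $j$-block $B$ and a class $i$. By (6), the number of copies of $(i,j)$-users below $B$ is at most

$$(1+1/\ell)^{2J}U_{ij}(\overline B)\le2U_{ij}(\overline B).$$

By (7), at least $E_{ij}(\underline B)/2$ slots reserved for $(i,j)$-users reach $B$. By (8), these copies can be matched to these slots with at most 64 copies per slot. Every leaf has exactly one $j$-block ancestor. Hence all user copies are matched, and each slot is used for only one pair $(B,i)$. ∎

A plan has a small interface at each node. Only the numbers of unmatched copies in each class and of unused slots in each mode matter.

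**Theorem 2:** There is a deterministic algorithm with running time $W^{O(1)}$ that returns a 256-plan whenever a 64-plan exists.

*Proof:*

**1.** A *signature* is a pair of vectors $(a,b)$, indexed by classes and by modes. Each entry is 0 or an integer power of $1+\ell^{-2}$ in $[2^{-7},2W^5]$. An entry has $O(\ell^3)$ possible values. By (4), there are $2^{O(K\log\ell)}=W^{O(1)}$ signatures.

A *table* is a set of signatures. We use two operations.

- The *sum* of two tables contains $(a,b)$ if $a\ge a'+a''$ and $b\le b'+b''$ for some $(a',b')$ in the first table and $(a'',b'')$ in the second.
- The *level-$j$ match* of a table contains $(a',b')$ if, for some member $(a,b)$, there are reals $y_{iq}\ge0$, supported on the pairs satisfying (5), such that
$$\sum_qy_{iq}\ge a_i-a_i'\quad\forall i,\qquad\sum_iy_{iq}\le256\,(b_q-b_q')\quad\forall q.\tag{9}$$

Both take polynomial time, because (9) is a transportation problem.

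**2.** We compute a table for every tile and block in $\overline X_0$, in increasing order of side.

For a single point, form one table for its users. It contains all $(a,0)$ with $a$ at least the vector of class counts. For each server $n$ at that point, form the table of all $(0,b)$ in which $b$ is supported on one mode $q$ and $b_q\le c_n(q)$. Sum these tables.

For a larger square, try every split. Set $b=0$ in the tables of the children that are not inner, and sum the tables of all children. For a $j$-block, then apply the level-$j$ match. Take the union over all splits.

There are polynomially many squares and splits. We evaluate each multiple sum along a balanced binary tree. A square has $\ell^{O(1)}$ children, so every chain of operations has length $O(\log N+J\log\ell)=O(\ell)$.

**3.** Give every slot capacity 256. By induction, tracing back a signature $(a,b)$ gives a subtree, modes and a partial fractional matching with two properties. At most $a_i$ units of class $i$ are unmatched. At least $256b_q$ units of capacity are unused on the slots of mode $q$ that reach the node.

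A root signature with $a=0$ thus gives a complete fractional matching. The tree has polynomial size. Integrality of bipartite flows then gives a 256-plan in polynomial time.

**4.** Suppose that a 64-plan exists, and follow its splits and modes. At each intermediate stage, let $a^*$ count its unmatched copies. Let $b^*$ be the unused capacity of the slots that reach this stage, divided by 64. Nonzero entries lie in $[1/64,W^5]$.

We claim that the corresponding table contains a signature with

$$a\le\theta a^*,\qquad b\ge b^*/\theta,$$

where $\theta$ grows by a factor $1+\ell^{-2}$ per operation. By step 2, $\theta\le2$ throughout.

For initial tables and sums, the claim follows by rounding. For a match, suppose that the plan matches the amounts $y^*$ and leaves $(a'^*,b'^*)$. Take $y=\theta y^*$. Round $\theta a'^*$ up to $a'$, and round $b'^*/\theta$ down to $b'$. Then

$$\sum_qy_{iq}=\theta(a_i^*-a_i'^*)\ge a_i-a_i',$$

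$$\sum_iy_{iq}=64\theta(b_q^*-b_q'^*)\le64\theta^2(b_q-b_q').$$

Hence (9) holds. At the root $a^*=0$, so the root table contains a signature with $a=0$. ∎

It remains to keep just one copy of each server without leaving any user unserved.

**Theorem 3:** A 256-plan can be converted, deterministically and in time $W^{O(1)}$, into an association satisfying

$$|A_n|\beta_{m,n}\le512\cdot5^\gamma\,\ell^{31\gamma+2}\,\tau\qquad\text{for all }n\text{ and all }m\in A_n.$$

*Proof:*

**1.** Let $\mathcal Z_0=\mathbb Z^2$, and let $\mathcal Z_j=w_j\mathbb Z^2$ for $j\ge 1$. We construct maps $\pi_j:\mathbb Z^2\to\mathcal Z_j$ and partial labelings $\lambda_j$ of $\mathcal Z_j$. When defined, $\lambda_j(z)$ is a $j$-tile node of the plan whose square contains $z$. Start with $\lambda_J(z)=X_0$ for $z\in\mathcal Z_J\cap X_0$.

Given $\lambda_j$, we choose for each $z\in\mathcal Z_j$ a radius

$$r_z=w_j/2+t_zR_j<w_j,\qquad t_z\in\{0,\dots,\ell^2/2-1\}.$$

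Let $\pi_j(y)$ be the lexicographically first $z$ with $\|y-z\|_\infty\le r_z$. Such a point exists because all radii are at least $w_j/2$. Put $V_z=\pi_j^{-1}(z)$. This set depends only on the radii of $z$ and its four lexicographically earlier grid neighbors.

Let $y\in\mathcal Z_{j-1}$, and suppose that $X=\lambda_j(\pi_j(y))$ is defined. Then $y\in X^{+w_j}$. Exactly one child $B$ of $X$ contains $y$, and exactly one child of $B$ contains $y$. Define $\lambda_{j-1}(y)$ to be the latter node.

**2.** Let $\mu_i(B)$ be the number of class-$i$ copies matched at the block node $B$. We choose the radii so that, for every labeled $z$ and every class $i$,

$$\sum_{B\cap V_z\ne\emptyset}\mu_i(B)\le2\sum_{B\subseteq V_z}\mu_i(B).\tag{10}$$

Both sums range over the children of $\lambda_j(z)$.

First choose the numbers $t_z$ independently and uniformly. Fix $z$ and $i$. Let $V(k)$ be the set obtained from $V_z$ by increasing $t_z$ by $k$ and decreasing the other four relevant numbers by $k$. The sets $V(k)$ increase with $k$. A block that meets $V(k)$ lies in $V(k+1)$, because it has side $R_j$.

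Let $g(k)=\sum_{B\subseteq V(k)}\mu_i(B)$. If (10) fails for $V(k)$, then $g(k+1)>2g(k)$. Since $g\le W^4$, Lemma 1 allows at most $1+4\ell$ such values of $k$.

The five numbers range over a cube of side $\ell^2/2$. This cube is covered by at most $5(\ell^2/2)^4$ lines in direction $(1,-1,-1,-1,-1)$. Hence (10) fails with probability at most $50/\ell$. The probability that it fails at $z$ for some class is at most $50K/\ell=o(1)$.

**3.** The failure event at $z$ depends on five variables, and each variable affects at most five events. Fix the variables one at a time. By Markov's inequality, some value increases each affected conditional probability by a factor of at most 6. These probabilities can be computed by enumeration.

At the end, each conditional probability is at most $6^5\cdot50K/\ell<1$, and is therefore 0. Thus (10) holds everywhere. Only polynomially many variables affect an event, and we set the others to 0.

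**4.** For a position $x\in[W]^2$, put $x_0=x$ and $x_j=\pi_j(x_{j-1})$. Then

$$\|x-x_j\|_\infty\le w_1+\dots+w_j\le2w_j.\tag{11}$$

In particular, $x_J\in X_0$. The nodes $\lambda_j(x_j)$ are therefore all defined, and they lie on one path from the root to the leaf $\lambda_0(x)$. Call the copies and slots in this leaf *real*. Every user and every server has exactly one real copy.

**5.** Call a $j$-tile node $X$ *intact* if $\lambda_j(z)=X$ for all $z\in\mathcal Z_j\cap X$. Call a $j$-block node $B$ with parent $X$ *intact* if $\lambda_j(\pi_j(y))=X$ for all $y\in B$.

An inner child $B$ of an intact tile $X$ is intact, because $B\subseteq X^{-w_j}$ implies $\pi_j(B)\subseteq X$. An inner child of an intact block is intact by the definition of $\lambda_{j-1}$. Consequently, every slot that reaches an intact node is real.

Every child $B$ of $\lambda_j(z)$ with $B\subseteq V_z$ is intact. So all copies counted on the right side of (10) are matched to real slots.

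**6.** Fix $j$, a labeled $z\in\mathcal Z_j$ and a class $i$. Consider the class-$i$ users whose position has $x_j=z$ and whose real copy is matched at a $j$-block. That block is the child of $\lambda_j(z)$ containing $x_{j-1}$, and $x_{j-1}\in V_z$. The left side of (10) therefore bounds the number of these users.

Map these users to the copies counted on the right side, with at most two users per copy. Associate each user with the server whose slot is matched to that copy.

This associates every user. For a fixed $j$, the sets $V_z$ are disjoint, so each matched copy is used for at most one triple $(j,z,i)$. Only real slots are used, and each receives at most 512 users. If the real copy of server $n$ has mode $q$, then

$$|A_n|\le512\,c_n(q).\tag{12}$$

**7.** Suppose that user $m$ is sent to server $n$ through $(j,z,i)$. Inner children lie within their parents, so the server lies in $V_z$. By (11),

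$$D_{m,n}\le3\sqrt2\,w_j\le5\ell^{31}S_{j-2}.$$

By (5) and $p_m\ge\ell^i$, the loss is at most $5^\gamma\ell^{31\gamma+2}\cdot\ell^{q-1}$. Property (1) gives

$$\beta_{m,n}\le5^\gamma\ell^{31\gamma+2}f_n(\ell^{q-1}).$$

Multiplying by (12) and using (3) completes the proof. ∎

**Theorem 4:** On every path-loss instance of size $W$, the OSDP algorithm runs in time $W^{O(1)}$ and returns an association with

$$h(A)=O(\log^{31\gamma+2}W)\cdot h^*.$$

*Proof:*

**1.** The algorithm tries at most $M^2N$ targets. Each takes polynomial time by Theorems 2 and 3.

**2.** One target is $\tau=h^*$. For this target, Theorems 1 and 2 provide a 256-plan. Every user has $\alpha_m\le h^*$, and every remaining server has $d_n\le h^*$. By Theorem 3, the latency is at most $(2+512\cdot5^\gamma\ell^{31\gamma+2})h^*$. ∎

## V. Hardness of Approximation

We now show that a power of the logarithm is unavoidable. The reduction builds wires from groups of users. Groups of very different sizes cannot share a server, and groups of equal size are placed far apart. Each group then needs a server of its own, even when a large latency is allowed. The auxiliary symbols below are independent of those in Section IV.

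**Theorem 5:** There is a constant $c>0$, depending on $\gamma$, such that it is NP-hard to approximate $h^*$ within

$$c\,(\log W/\log\log W)^\gamma$$

on path-loss instances. This holds even if $W\le M^{O(1)}$, all $\alpha_m$ and $d_n$ are zero, and all servers have the same function $f_n$. That function may be linear or of the form (2).

*Proof:*

**1.** Satisfiability is NP-complete for formulas with a planar incidence graph in which every clause has at most three literals and every variable occurs twice positively and once negatively [17], [18]. A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [19].

Take such a formula and drawing. Let $\nu$ be the number of edges, which we may assume is large. Put

$$P=\Big\lceil\frac{\log\nu}{\log\log\nu}\Big\rceil,\qquad\rho=\frac{(P/4)^\gamma}{200},\qquad Q=P^{\lceil4\gamma\rceil},\qquad Z=Q^P,$$

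$$\omega=2Z,\qquad r=Z\omega,\qquad\Gamma=\nu Zr.$$

Note that $Z=\nu^{O(1)}$. We first take $f_n(x)=x$ and $\alpha_m=d_n=0$. A latency of at most $\rho$ then means

$$|A_n|\le\rho\,p_m/D_{m,n}^\gamma\qquad\text{whenever }m\in A_n.\tag{13}$$

**2.** Scale the drawing by $\Gamma$. From each edge, remove a piece of length $r$ at both ends, and call the remainder a *wire*. Place servers $y_0,\dots,y_k$ along it at spacing $\omega$. The end servers are *ports* of the adjacent vertices. The other servers are *interior*. Add the following users.

- For $1\le i\le k$, place a *wire group* $G_i$ midway between $y_{i-1}$ and $y_i$. It has $t_i=Q^{\,i\bmod P}$ users, each of power $2t_i\omega^\gamma$.
- At each interior server $y_j$, place $\min(t_j,t_{j+1})$ *pinned users*, each of power $2\max(t_j,t_{j+1})$.

Let $H=4NZ$, where $N$ is the total number of servers. Place one group of $H$ users at each clause vertex. For each variable, place two groups, of sizes $H$ and $HZ$, at the variable's port on its negative occurrence. In each of these *vertex groups*, the users have power $t(2r)^\gamma$, where $t$ is the group size.

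All counts, coordinates and powers are $\nu^{O(1)}$, and $M\ge\nu$. We can thus take $W=\nu^{O(1)}\le M^{O(1)}$.

**3.** Suppose that the formula has a satisfying assignment. If the literal of a wire is true, send each wire group to the adjacent server on the variable side. Otherwise, send each to the adjacent server on the clause side. Pinned users stay at their servers. A server that receives $G_i$ has load at most $2t_i$, so all its users have latency at most 1.

Each clause has a free port, and its group uses that port. A false variable has both positive ports free. Its two groups use one each, at distance at most $2r$. A true variable has its negative port free. Both groups use that port, which is allowed because $H+HZ\le H(2r)^\gamma$. Hence $h^*\le1$.

**4.** Conversely, suppose that an association satisfies (13). Distinct servers are at least $\omega$ apart, and $2\rho Q^{P-1}\le Z<\omega^\gamma$. So pinned users stay at their servers. The load $L_j$ of an interior server $y_j$ therefore satisfies

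$$\min(t_j,t_{j+1})\le L_j\le2\rho\max(t_j,t_{j+1})\le Z.\tag{14}$$

Fix a wire group $G_i$, and write $t=t_i$. By (13), its users are served at distance at most $Z^{1/\gamma}\omega<r$, and hence on their own wire. Two points of a wire at this distance lie on the same or on consecutive segments of the scaled grid. Their Euclidean distance is thus at least half their distance along the wire.

Put $\delta=|j-i+1/2|$. If $y_j$ serves a user of $G_i$, then its load satisfies

$$L_j\le2\rho t\,(2/\delta)^\gamma=\frac{t}{100}\Big(\frac{P}{2\delta}\Big)^\gamma.\tag{15}$$

**5.** Call $y_j$ *far* from $G_i$ if $\delta\ge P/2$. A far server that serves $G_i$ has load at most $(t/100)(P/(2\delta))^2<t$. There are three kinds of such servers.

- The two ports together serve at most $2t/100$ users of $G_i$.
- Consider interior servers with $\max(t_j,t_{j+1})\ge t$. By (14), they also have $\min(t_j,t_{j+1})<t$. This permits at most two residues of $j$ modulo $P$. Summing over these residues and both directions gives at most
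$$\frac{4t}{100}\sum_{u\ge1}(2u-1)^{-2}\le\frac{8t}{100}.$$
- The remaining interior servers have $\max(t_j,t_{j+1})\le t/Q$. Use (14) for $\delta\le\sqrt Q$ and (15) for $\delta>\sqrt Q$. Their total is $O\big((\rho+P^2)t/\sqrt Q\big)=o(t)$.

Thus far servers serve at most half of $G_i$. At most $P$ servers of the wire are not far. One of them serves at least $t/(2P)$ users of $G_i$, and we call it the *host* of $G_i$. By (15) and $\delta\ge1/2$, its load lies in $[t/(2P),\,P^\gamma t]$.

**6.** Since $Q>2P^{\gamma+1}$, these intervals are disjoint for different group sizes. Distinct groups of equal size have indices at least $P$ apart, so every server is far from at least one of them. Hence the $k$ groups of a wire have distinct hosts.

The wire has only $k-1$ interior servers. So at least one of its ports is a host. Call every such port *blocked*. A blocked port has load at most $P^\gamma Q^{P-1}\le Z$.

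**7.** Consider a vertex group of size $t\ge H$. Interior servers and blocked ports together serve at most $NZ\le t/4$ of its users. Ports of other vertices are at distance at least $\Gamma/2$. By (13), they together serve at most

$$2\nu\rho t\,(4r/\Gamma)^\gamma\le t/4.$$

Some unblocked port of the group's own vertex therefore serves at least $t/6$ of its users. In particular, every clause has an unblocked port. By step 6, the port at the variable end of that wire is blocked.

No variable has both its negative port and a positive port blocked. Otherwise, both of its groups would use the third port, whose load would be at least $HZ/6$. That port is at distance at least $r$ from the smaller group. So (13) bounds its load by $2^\gamma\rho H<HZ/6$, a contradiction.

Set a variable to false exactly when its negative port is blocked. Every literal with a blocked port at its variable is then true, and so every clause is satisfied.

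**8.** It is therefore NP-hard to distinguish $h^*\le1$ from $h^*>\rho$, where $\rho=\Omega((\log W/\log\log W)^\gamma)$. Rounding the powers up to integers changes latencies by a factor of at most 2.

Finally, the function

$$f(x)=\frac1{W\ln\big(1+1/(Wx)\big)}$$

has the form (2). It satisfies $x\le f(x)\le2x$ for every possible loss $x\ge1/W$. Using it in place of the linear function costs at most another factor of 2 in the gap. ∎

The last theorem shows that Theorem 4 needs an assumption on the channels. It is a gap version of the hardness from satisfiability in [6, Theorem 4.3].

**Theorem 6:** For arbitrary positive $\beta_{m,n}$, the ratio $M$ is achievable in polynomial time. For every fixed $\varepsilon\in(0,1)$, the ratio $M^{1-\varepsilon}$ is NP-hard to achieve.

*Proof:*

**1.** Send each user to a server that minimizes $\alpha_m+\beta_{m,n}+d_n$. This quantity is at most $h^*$, and every load is at most $M$. The latency is thus at most $Mh^*$.

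**2.** Take a 3-CNF formula with $s$ variables and clauses in total, and let $T=s^{\lceil2/\varepsilon\rceil}$. Create one server per literal. Each variable has one user, with $\beta=1$ at its two literals. Each clause has $T$ users, with $\beta=1/M$ at its literals. All other entries of $\beta$ equal $M$, and $\alpha_m=d_n=0$.

**3.** Given a satisfying assignment, send each variable user to its false literal and each clause user to a true literal of its clause. The latency is at most 1.

Conversely, suppose that the latency is less than $T/3$. No entry equal to $M$ is used. Every clause then has a literal whose server has load at least $T/3$, and that server holds no variable user. Declaring the literals without a variable user to be true satisfies the formula.

Since $T\le M\le sT$, the gap $T/3$ exceeds $M^{1-\varepsilon}$ for large $s$. ∎

## VI. Conclusion

We have studied the user association problem of Gau, Wang and Liu for any number of edge servers. Unless P = NP, its best polynomial-time ratio is essentially $M$ for arbitrary channels. Under planar path loss with polynomially bounded coordinates and powers, it is $(\log W)^{\Theta(\gamma)}$.

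The exponent is not determined exactly: it lies between $\gamma$ and $31\gamma+2$. The OSDP algorithm establishes this classification, but its constants are far too large for deployment. The lower bound uses unequal transmit powers, and it remains open whether equal powers permit a constant ratio.
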